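# Conditions for Identifiable and Statistically Consistent Inverse Optimal Tracking without a Plant Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Optimal Control (IOC) normally requires dynamics that are known or can be identified. We show that in tracking problems this requirement can be replaced by variation of the reference. An agent minimizes an accumulated loss $\ell(y_t-r_t)$ over a random time horizon, plus an effort cost. Its dynamics, noise, information, constraints and effort cost are unknown and do not depend on the reference. Only the output $y$ is observed.

We consider losses of at most quadratic growth whose Fourier transform is smooth away from the origin. The outputs are assumed to have uniformly light tails and, in continuous time, to be uniformly continuous in probability. The mean output must vary in every direction among the references at which the response is continuous. Then the responses to all references determine every non-polynomial loss up to scale and an affine term. The same holds for a positive definite quadratic loss, unless the response splits into non-interacting channels. The references may be arbitrarily large. They are piecewise constant in continuous time, and are specified by their distributions in discrete time.

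Under an additional moment bound, a convex quadratic program estimates the loss consistently on compact, convex, normalized classes. On finite-dimensional classes its error after $M$ trials is of order $M^{-1/2}$, plus, in continuous time, a bias that vanishes as the references switch faster.

## 1 Introduction

Optimal control describes behavior by an objective function, and IOC [2] seeks to recover that function from observations. Zhang, Ringh, Jiang, Li and Hu [1] constructed a convex and statistically consistent estimator for linear-quadratic tracking with a random horizon. They applied it to human elbow movements, with the aim of learning personal preferences for rehabilitation. Later work covers indefinite costs and observation noise [3], nonlinear stochastic systems [4, 5], and controlled diffusions [6].

However, these methods use a model of the plant. For instance, [4] assumes a known transition kernel and observed controls, and leaves identifiability of the cost open. Results that recover the dynamics together with the cost, such as [7, 8], assume a linear plant and a quadratic objective. For a human subject, the muscles, sensory delays, internal state and cost of effort are all unknown. It is then unclear whether an estimated loss describes the person or compensates for errors in the model.

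In this work, we ask whether the tracking loss is determined by behavior alone. Can two agents, with different plants and different losses, produce the same output distributions for every reference? Theorem 1 shows that, apart from scale and affine terms, they cannot. It requires regular losses of at most quadratic growth, light-tailed outputs that are continuous in time, and an agent that responds to the reference in every direction. It covers all non-polynomial losses of this kind, and positive definite quadratic losses whose response does not split. In discrete time, the references must be allowed to be uncertain. Theorem 2 gives a convex and consistent estimator under a further moment bound and a normalization. Neither result identifies the plant or solves a forward problem.

The starting point is classical. The response of an optimizer is a gradient of its value function [11, 12], so its cross derivatives are symmetric. The closest use of this idea that we know is by Allen and Rehbeck [13]. They identify utility indices in the presence of an unknown separable term, for a finite-dimensional choice whose components have their own regressors; see also [14, 15]. Here the agent chooses a distribution of paths, and each change of the reference alters the cost of all output values at once. The main step is a Fourier-analytic rigidity result, Lemma 5, that handles this situation.

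Körding and Wolpert [9] infer a sensorimotor loss by varying an error distribution, in a static task without effort cost. González-Sanz, Groppe and Munk [10] identify translation-invariant transport costs, but use optimal values or potentials, which are unobserved here. Product structure as an obstruction appears in [16] for known linear systems.

*Notations:* $|\cdot|$ is the Euclidean norm, or the variation of a measure. The Fourier transform $\hat g(\xi)=\int e^{-i\xi\cdot x}g(x)\,dx$ is understood in the sense of tempered distributions. The bracket $\langle\cdot,\cdot\rangle$ is the bilinear pairing of distributions with functions, or of two signals. For a measure $\kappa=\kappa_t(dy)\,dt$, we write $\bar\kappa_t=\int y\,\kappa_t(dy)$ and $\|\kappa\|_c=\int e^{c|y|}\,d|\kappa|$. The letter $C$ denotes constants that may change from line to line.

## 2 Problem formulation

Time runs over $\mathbb T=[0,T]$, or over $\mathbb T=\{1,\dots,T\}$ with $dt$ the counting measure. A *reference* is a map $r:\mathbb T\to\mathbb R^p$, which in continuous time is piecewise constant with finitely many pieces. A *relaxed reference* is a measurable family $\nu=(\nu_t)$ of probability measures on $\mathbb R^p$ of finite *size*
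$$[\nu]:=\int_{\mathbb T}\int(1+|a|)^3\,\nu_t(da)\,dt .$$
We identify $r$ with $\delta_r=(\delta_{r_t})$.

The agent is shown a *task* before each trial.

- In continuous time, the tasks are the ordinary references.
- In discrete time, the tasks are the relaxed references. The agent knows the distribution of the target, but not its realization. For a quadratic loss this is the same as tracking the mean $\bar\nu$.

The agent has an arbitrary set $\mathcal U$ of policies. A policy $\pi$ has an effort $\mathcal E(\pi)\in\mathbb R$. It determines the joint law of a measurable output process $(y_t)_{t\in\mathbb T}$ in $\mathbb R^p$ and a random interval $I\subset\mathbb T$, during which tracking takes place. The law of $I$ does not depend on $\pi$. Given a task $\nu$, the agent uses a solution of
$$\min_{\pi\in\mathcal U}\ \mathbb E^\pi\int_I\int\ell(y_t-a)\,\nu_t(da)\,dt+\mathcal E(\pi).\tag{1}$$
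The dynamics, noise, information and constraints are all contained in $\mathcal U$. Neither $\mathcal U$ nor $\mathcal E$ is known, and neither depends on the task.

The *response* to $\nu$ is the occupation measure $\mu^\nu$ of the chosen policy:
$$\int F\,d\mu^\nu=\mathbb E\int_I F(t,y_t)\,dt .$$
We write $m^\nu=\bar\mu^\nu$ for the mean output. Let $\mathcal M$ be the set of all responses, and $\mathcal M_R$ the set of responses to tasks of size at most $R$. With
$$B_g(\beta,\kappa):=\int_{\mathbb T}\iint g(y-a)\,\beta_t(da)\,\kappa_t(dy)\,dt,$$
the first term of (1) at the chosen policy is $B_\ell(\nu,\mu^\nu)$.

**Definition 1.** A loss $h$ *explains* the response if there is an effort function $\mathcal E_h:\mathcal M\to\mathbb R$ such that $\mu^\nu$ minimizes $B_h(\nu,\cdot)+\mathcal E_h$ over $\mathcal M$ for every task $\nu$.

The true loss explains the response. So does the loss of any other agent with the same response, whatever its plant. Equivalently (cf. [12]), $h$ explains the response if there is a real function $J$ with
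$$J(\nu')\le J(\nu)+B_h(\nu'-\nu,\mu^\nu)\qquad\text{for all tasks }\nu,\nu'.\tag{2}$$
In one direction, let $J$ be the optimal value. In the other, put $\mathcal E_h(\mu)=\sup_{\nu'}[J(\nu')-B_h(\nu',\mu)]$.

If $q$ is a polynomial of degree at most two with Hessian $S$, and $\beta_t,\kappa_t$ have mass zero, then
$$B_q(\beta,\kappa)=-\langle\bar\beta,S\bar\kappa\rangle.\tag{3}$$
In particular, an affine term in $h$ can be absorbed into $J$. Thus $\lambda\ell+\text{affine}$ explains the response for every $\lambda\ge0$. The IOC problem is to decide whether any other loss does, and to estimate $\ell$. We make the following assumptions.

**Assumption 1 (Loss class).** The loss $\ell$ belongs to the linear space $\mathcal L$ of continuous functions $g:\mathbb R^p\to\mathbb R$ such that $g(e)=O(1+|e|^2)$ and $\hat g$ is $C^\infty$ on $\mathbb R^p\setminus\{0\}$.

It suffices that $g$ is continuous, and smooth outside a ball with $|\partial^k g(e)|\le C_k|e|^{2-|k|}$ there for every multi-index $k$. So $\mathcal L$ contains the quadratics, $|e|^s$ for $0<s\le2$, the Huber loss and the inverted Gaussian. It also contains every continuous modification of these on a bounded set. Convexity and evenness are not required.

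**Assumption 2 (Regular outputs).** The law of $(I,y)$ depends measurably on the task, and $\sup_{\mu\in\mathcal M_R}\|\mu\|_c<\infty$ for all $R$ and $c$. In continuous time, moreover, for every $R$,
$$\omega_R(\delta):=\sup_{[r]\le R}\ \sup_{|t-s|\le\delta}\mathbb E\min\{1,|y_t-y_s|\}\to0\quad\text{as }\delta\to0 .$$

These bounds hold, for example, whenever the output has bounded range and bounded speed.

Put $d(\nu,r)=\iint\min\{1,|a-r_t|\}\,\nu_t(da)\,dt$. A reference $r$ is *stable* if $\mu^{\nu_k}\to\mu^r$ weakly for every sequence of tasks of bounded size with $d(\nu_k,r)\to0$.

**Assumption 3 (Responsiveness).** There are stable references $r,r'$ with $\mu^r\ne\mu^{r'}$.

Some condition of this kind is needed, since every loss explains an agent that ignores the task. We call the agent *fully responsive* if, for every $v\ne0$, there are stable $r,r'$ with $v^T(m^{r'}-m^r)\ne0$ in $L^1(\mathbb T)$. The response need not be differentiable, and it may jump at other references.

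**Definition 2.** Let $\ell$ be a polynomial with Hessian $Q\succ0$. The response *splits* if $\mathbb R^p$ is a direct sum of at least two nonzero $Q$-orthogonal subspaces $E_i$ with the following property. Whenever $r,r'$ are stable and $r'-r$ takes values in $E_i$, so does $m^{r'}-m^r$ almost everywhere.

## 3 Main results

We first construct a randomized experiment, the same for all agents, in which optimality gives linear equations for the loss. We then determine all solutions of these equations. Assumptions 1 and 2 are in force throughout.

To each relaxed reference $\nu$ we assign tasks $\nu^{(n)}$, $n\ge1$. In discrete time, $\nu^{(n)}=\nu$. In continuous time we use the chattering construction of relaxed control [17]. Fix a measurable map $q_n:\mathbb R^p\to\mathbb R^p$ with finite range, such that $|q_n(a)|\le|a|$ for all $a$ and $|q_n(a)-a|\le1/n$ for $|a|\le n$. Divide $[0,T]$ into $n$ equal cells. On each cell, $\nu^{(n)}$ visits the points $a$ of the range in a fixed order, and stays at $a$ for the time $\int_{\rm cell}\nu_t(q_n^{-1}(a))\,dt$. Note that $[\nu^{(n)}]\le[\nu]$.

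**Lemma 1.** Fix $R$, $g\in\mathcal L$ and a reference $r$. As $n\to\infty$,
$$B_g(\nu^{(n)}-\nu,\mu)\to0,\qquad d(\nu^{(n)},r)-d(\nu,r)\to0,$$
uniformly over relaxed references with $[\nu]\le R$ and over $\mu\in\mathcal M_R$.

*Proof.* Only continuous time needs proof. For any $\delta>0$, the function $g$ is within $\delta(1+|e|)^3$ of a bounded Lipschitz function. The third moments of $\nu$, $\nu^{(n)}$ and $\mu$ are uniformly bounded, so we may assume that $g$ is bounded and Lipschitz.

Replacing $\nu_t$ by its image under $q_n$ then changes $B_g$ by $O(1/n+R/n^3)$. This image and $\nu^{(n)}$ give the same total time to each point $a$ in each cell. Uniformly in $a$, the oscillation of $t\mapsto\mathbb E[1_I(t)g(y_t-a)]$ over a cell is at most
$$C\big(\omega_R(T/n)+\mathbb P(\text{the closed cell contains an endpoint of }I)\big).$$
Multiplying by $T/n$ and summing over the cells gives $O(\omega_R(T/n)+1/n)$. The same argument applies to $d$, because $r$ is constant on all but a bounded number of cells. ∎

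Next we choose perturbation directions. The *windows* $\chi_1,\chi_2,\dots$ are the indicators of single times in discrete time, and of intervals with rational endpoints in continuous time. Let $w(a)$ be the probability density proportional to $(1+|a|)^{-p-4}$. Let $H_k$, $k\in\mathbb N^p$, be the Hermite functions, and put $\gamma_k=H_k-(\int H_k)\phi$, where $\phi$ is the standard normal density.

We use two standard facts [19]. Each Schwartz seminorm of $H_k$ grows at most polynomially in $|k|$. The Hermite series $\sum\alpha_kH_k$ of a Schwartz function $\alpha$ converges in Schwartz space, and $\sum(1+|k|)^K|\alpha_k|$ is a continuous seminorm for each $K$.

By the first fact we can choose $K_0$ and $c_0>0$ so that the functions
$$c_02^{-i}(1+|k|)^{-K_0}\chi_i(t)\gamma_k(a),$$
enumerated as $b_1,b_2,\dots$, satisfy $\sum_j\sup|b_j/w|\le1$.

A *probe* is a triple $P=(r,r',\varepsilon)$ of two references and a number $\varepsilon\in\{1/4,1/5,\dots\}$. It is *rational* if $r$ and $r'$ have rational values and switching times. Its directions are
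$$\beta_0=(1-\varepsilon)(\delta_{r'}-\delta_r),\qquad\beta_j=\varepsilon b_j\quad(j\ge1).$$
For $z=(z_0,z_1,\dots)\in[0,1]^{\mathbb N}$, it defines the relaxed reference
$$\nu(z)=(1-\varepsilon)\delta_r+\varepsilon w+\sum_{j\ge0}z_j\beta_j .\tag{4}$$
The size of $\nu(z)$ is at most $TR_P$, where
$$R_P=\sup_t\big[(1+|r_t|)^3+(1+|r'_t|)^3\big]+2\int(1+|a|)^3w(a)\,da .$$

We draw the $z_j$ independently with density
$$\rho(x)=\frac1{1-\varepsilon}\sin^2\Big(\frac\pi2\min\Big\{1,\frac x\varepsilon,\frac{1-x}\varepsilon\Big\}\Big).$$
The score $\sigma=-\rho'/\rho$ satisfies $\mathbb E\sigma=0$, $\mathbb E|\sigma|\le3$ and $\mathbb E\sigma^2\le C/\varepsilon$. As in average derivative estimation [18], $\mathbb E[\sigma F]=\mathbb E F'$ for Lipschitz $F$. Define
$$\kappa_j^{P,n}=\mathbb E\big[\sigma(z_j)\,\mu^{\nu(z)^{(n)}}\big],\qquad
\Delta_{ij}^{P,n}(g)=B_g(\beta_i,\kappa_j^{P,n})-B_g(\beta_j,\kappa_i^{P,n}).$$

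**Lemma 2 (Reciprocity).** If $h\in\mathcal L$ explains the response, then $\Delta_{ij}^{P,n}(h)\to0$ as $n\to\infty$, for all $P,i,j$. In discrete time, $\Delta_{ij}^{P,n}(h)=0$.

*Proof.* Let $R=TR_P$, write $\mu_z^n=\mu^{\nu(z)^{(n)}}$, and put
$$\Phi(z)=\inf_{\mu\in\mathcal M_R}\big[B_h(\nu(z),\mu)+\mathcal E_h(\mu)\big].$$
By Lemma 1, $\mu^n_z$ attains this infimum up to an error $\zeta_n\to0$ that does not depend on $z$. In particular, $\Phi$ is finite. It satisfies $|\Phi(z)-\Phi(z')|\le\sum L_j|z_j-z_j'|$ with $\sum L_j<\infty$. Hence it is bounded and continuous, and $\partial_i\Phi$ exists almost surely.

For small $\delta$ of either sign,
$$\Phi(z+\delta e_i)\le\Phi(z)+\delta B_h(\beta_i,\mu_z^n)+\zeta_n .$$
Letting $n\to\infty$ and then $\delta\to0^\pm$ shows that $B_h(\beta_i,\mu_z^n)\to\partial_i\Phi(z)$ almost surely. For $i\ne j$, dominated convergence and integration by parts give
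$$B_h(\beta_i,\kappa_j^{P,n})\to\mathbb E[\sigma(z_j)\,\partial_i\Phi]=\mathbb E[\sigma(z_i)\sigma(z_j)\Phi].$$
The limit is symmetric in $i$ and $j$. In discrete time nothing depends on $n$. ∎

We call $g\in\mathcal L$ *reciprocal* if there is one sequence $n_k\to\infty$ along which $\Delta_{ij}^{P,n_k}(g)\to0$ for all rational probes and all $i,j$. By Lemma 2, every explaining loss is reciprocal.

To pass to limits, call a family of signed measures *bounded* if $\kappa_t(\mathbb R^p)=0$ and $|\kappa_t|(\mathbb R^p)\le3$ almost everywhere, and $\sup\|\kappa\|_c<\infty$ for each $c$. A *test function* is a finite sum of products of an interval indicator in $t$ and a continuous function of $y$ of polynomial growth. Each $B_g(\beta_j,\cdot)$ is integration against a test function.

Every bounded sequence has a subsequence that converges against all test functions, and the limit obeys the same bounds. This follows from Prokhorov's theorem applied to the positive and negative parts. The jumps in $t$ do not matter, since the time marginals are dominated by $3\,dt$.

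An *array* for a probe is a bounded sequence $(\kappa_j)_{j\ge0}$. A loss $f$ is *symmetric* for the array if
$$B_f(\beta_i,\kappa_j)=B_f(\beta_j,\kappa_i)\qquad\text{for all }i,j.\tag{5}$$

**Lemma 3.** Let $g$ be reciprocal, and let $r,r'$ be stable. For each $\varepsilon$, the probe $(r,r',\varepsilon)$ has an array $(\kappa_j^\varepsilon)$ for which $\ell$ and $g$ are symmetric. These arrays can be chosen so that $\kappa_0^\varepsilon\to\mu^{r'}-\mu^r$ against test functions as $\varepsilon\to0$.

*Proof.* Choose uniformly bounded rational references $r^l\to r$ and $r'^l\to r'$ in measure, and put $P_l=(r^l,r'^l,\varepsilon)$. The measures $\kappa_j^{P_l,n}$ form a bounded family. Along diagonal subsequences, let first $n=n_k\to\infty$ and then $l\to\infty$.

The first limit satisfies (5) for $f=\ell$ by Lemma 2, and for $f=g$ by hypothesis. The second limit preserves (5). Indeed, only $\beta_0$ depends on $l$, and $B_f(\delta_{r^l}-\delta_r,\kappa)\to0$ uniformly on bounded families, and likewise for $r'$.

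By the form of $\rho$, we have $\kappa_0^{P_l,n}=(A_1-A_0)/(1-\varepsilon)$. Here $A_0$ is an average of the responses with $z_0\le\varepsilon$, and $A_1$ is an average of those with $z_0\ge1-\varepsilon$. For large $l$ and $n$, Lemma 1 shows that the corresponding tasks are within $d$-distance $3\varepsilon T$ of $r$ and $r'$, respectively. Their sizes are bounded independently of $\varepsilon$. Stability and Assumption 2 give the last claim. ∎

Fix an array. Let $\mathcal S_0$ be the space of complex Schwartz functions with integral zero. Every $\alpha\in\mathcal S_0$ equals $\sum\alpha_k\gamma_k$. Thus, for each window $\chi$, its Hermite expansion gives $\chi\alpha=\sum c_j\beta_j$, where $\sum|c_j|$ is a continuous seminorm $N_\chi(\alpha)$. Put $\kappa_{\chi\alpha}=\sum c_j\kappa_j$ and $\kappa_{\beta_0}=\kappa_0$. By absolute convergence, for every symmetric $f$,
$$B_f(\beta,\kappa_{\beta'})=B_f(\beta',\kappa_\beta),\qquad\|\kappa_{\chi\alpha}\|_c\le C_cN_\chi(\alpha),\tag{6}$$
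where each of $\beta,\beta'$ is either $\beta_0$ or of the form $\chi\alpha$.

If all the norms $\|\kappa\|_c$ are finite, the function $\kappa^\chi(\xi)=\int\chi(t)e^{i\xi\cdot y}\,d\kappa$ is entire, and it is bounded by $\|\kappa\|_c$ on the complex ball $|\xi|\le c$. When $\hat\alpha$ has compact support, Fourier inversion gives
$$B_f(\chi\alpha,\kappa)=\int\chi(t)(f*\alpha)(y)\,d\kappa=(2\pi)^{-p}\langle\hat f\hat\alpha,\kappa^\chi\rangle.\tag{7}$$

Let $O_f=\{\xi\ne0:\hat f(\xi)\ne0\}$. This open set is empty exactly when $f$ is a polynomial. Write $\mathcal S(V)=\{\alpha:\hat\alpha\in C_c^\infty(V)\}$. An entire function that vanishes on a real open set is zero. So for every nonempty open $V\subset O_f$, formula (7) gives
$$B_f(\chi\alpha,\kappa)=0\ \text{ for all }\chi\text{ and all }\alpha\in\mathcal S(V)\quad\Longrightarrow\quad\kappa=0.\tag{8}$$

We also need a quantitative form of this uniqueness.

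**Lemma 4.** Let $\Theta$ be a compactly supported distribution on $\mathbb R^p$, let $V$ be an open ball, and let $K\in\mathbb N$. There are $A>1$ and smooth functions $\varphi_n$, $n\ge1$, supported in a fixed compact subset of $V$, with $\|\varphi_n\|_{C^K}\le A^n$ and the following property. For every $\delta>0$ there are $c$ and $C$ such that
$$|\langle\Theta-\varphi_n,u\rangle|\le C\delta^n\sup_{\xi\in\mathbb C^p,\,|\xi|\le c}|u(\xi)|\qquad\text{for all entire }u.$$

*Proof.* Choose $\psi\in C_c^\infty(V)$ with $\psi\ge0$, and $\psi\ge1$ on a cube. On any fixed compact set, any fixed $C^k$ norm of a polynomial of degree at most $n$ is bounded by $D^n$ times its $L^2(\psi)$ norm, for some $D$. To see this, expand in the Legendre polynomials of the cube, which grow at most geometrically on compact subsets of $\mathbb C^p$.

Hence, on polynomials of degree at most $n$, the functional $\Theta$ is represented by $\varphi_n=p_n\psi$. Here $p_n$ is a polynomial of degree at most $n$ whose $L^2(\psi)$ norm grows at most geometrically. Applying the same inequality to $p_n$ gives the bound $A^n$.

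The functional $\Theta-\varphi_n$ annihilates the Taylor polynomial of $u$ of degree $n$. It is bounded by $CA^n$ times a fixed $C^k$ norm on a fixed ball. By Cauchy's estimates, that norm of the Taylor remainder is at most $C(L/c)^n\sup_{|\xi|\le c}|u|$, for a fixed $L$ and all $c\ge2L$. Choose $c$ with $AL/c\le\delta$. ∎

**Lemma 5 (Rigidity).** Let $f,g\in\mathcal L$ be symmetric for an array, and suppose that $f$ is not a polynomial.

1. If $\kappa_0\ne0$, then $g-\lambda f$ is a polynomial for some $\lambda\in\mathbb R$.
2. If $g$ is a polynomial with Hessian $S$, then $S\bar\kappa_0=0$ almost everywhere.

*Proof.* Since $B_f(\chi\alpha,\kappa_0)=B_f(\beta_0,\kappa_{\chi\alpha})$, implication (8) shows that for every nonempty open $V\subset O_f$,
$$\kappa_{\chi\alpha}=0\ \text{ for all }\chi\text{ and all }\alpha\in\mathcal S(V)\quad\Longrightarrow\quad\kappa_0=0.\tag{9}$$

*Part 1.* We first show that $s=\hat g/\hat f$ is constant on $O_f$. Otherwise there are open balls $U,V\subset O_f$ with $s(U)\cap s(V)=\emptyset$. Fix a window $\chi$, a function $\alpha\in\mathcal S(V)$ and a point $\xi\in U$. Put
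$$g_\xi=g-s(\xi)f,\qquad\hat\alpha'=\frac{\hat\alpha}{s-s(\xi)} .$$
Then $\alpha'\in\mathcal S(V)$ and $g_\xi*\alpha'=f*\alpha$. The complex loss $g_\xi$ is symmetric by linearity. Hence, for every direction $\theta=\chi''\alpha''$,
$$B_{g_\xi}(\theta,\kappa_{\chi\alpha'})=B_{g_\xi}(\chi\alpha',\kappa_\theta)=B_f(\chi\alpha,\kappa_\theta)=B_f(\theta,\kappa_{\chi\alpha}).$$
By (7), this says that
$$\hat g_\xi\,\kappa_{\chi\alpha'}^{\chi''}=\hat f\,\kappa_{\chi\alpha}^{\chi''}\qquad\text{on }\mathbb R^p\setminus\{0\}.$$
At the point $\xi$ the left side vanishes, while $\hat f(\xi)\ne0$. So $\kappa^{\chi''}_{\chi\alpha}(\xi)=0$. The measure $\kappa_{\chi\alpha}$ does not depend on $\xi$, so this holds on all of $U$, for every $\chi''$. Thus $\kappa_{\chi\alpha}=0$, and (9) contradicts $\kappa_0\ne0$.

Therefore $s=\lambda$ on $O_f$. The constant is real because $s(-\xi)=\overline{s(\xi)}$. Put $q=g-\lambda f$. For $\alpha\in\mathcal S(O_f)$ we have $q*\alpha=0$, so $B_q(\theta,\kappa_{\chi\alpha})=B_q(\chi\alpha,\kappa_\theta)=0$ for every $\theta$. If $q$ were not a polynomial, (8) would give $\kappa_{\chi\alpha}=0$, and (9) would again give a contradiction.

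*Part 2.* Let $\beta=\chi\alpha$ and $\beta'=\chi'\alpha'$, where $\alpha,\alpha'\in\mathcal S_0$ have compactly supported Fourier transforms. Choose a ball $V$ with closure in $O_f$. Apply Lemma 4 to $\hat f\hat\alpha$ and to $\hat g\hat\alpha'$, obtaining $\varphi_n$ and $\varphi_n'$. Define
$$\hat\alpha_n=\varphi_n/\hat f,\quad\hat\alpha_n'=\varphi_n'/\hat f,\quad\theta_n=\chi\alpha_n,\quad\theta_n'=\chi'\alpha_n'.$$
If $K$ is chosen large enough, (6) gives
$$\|\kappa_{\theta_n}\|_c+\|\kappa_{\theta'_n}\|_c\le C_cA^n,$$
with $A$ independent of $c$. Take $\delta<1/A$. By (7) and Lemma 4, there is a $c$ such that
$$|B_f(\beta,\kappa)-B_f(\theta_n,\kappa)|+|B_g(\beta',\kappa)-B_f(\theta_n',\kappa)|\le C\delta^n\|\kappa\|_c .$$
These errors tend to zero even when $\kappa$ is $\kappa_{\theta_n}$ or $\kappa_{\theta'_n}$. This balance of growth against approximation is familiar from the theory of separately analytic functions [20].

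Writing $\approx$ for equality up to $o(1)$, and using (6), we obtain
$$\begin{aligned}
B_g(\beta',\kappa_\beta)&\approx B_f(\theta_n',\kappa_\beta)=B_f(\beta,\kappa_{\theta_n'})\\
&\approx B_f(\theta_n,\kappa_{\theta_n'})=B_f(\theta_n',\kappa_{\theta_n})\\
&\approx B_g(\beta',\kappa_{\theta_n})=B_g(\theta_n,\kappa_{\beta'})=0 .
\end{aligned}$$
The last equality holds because $\hat g$ is supported at the origin, so that $g*\alpha_n=0$.

Hence $B_g(\beta',\kappa_\beta)=0$. The window $\chi'$ and the first moment of $\alpha'$ are arbitrary, so (3) gives $S\bar\kappa_\beta=0$. Consequently $B_g(\beta,\kappa_0)=B_g(\beta_0,\kappa_\beta)=0$. Varying $\chi$ and the first moment of $\alpha$ gives $S\bar\kappa_0=0$. ∎

**Theorem 1 (Identifiability).** Let Assumptions 1–3 hold, and let $h\in\mathcal L$ explain the response.

**(a)** Suppose that $\ell$ is not a polynomial. Then $h=\lambda\ell+q$, where $\lambda\in\mathbb R$ and $q$ is a polynomial of degree at most two. If the agent is fully responsive, or if $\ell$ and $h$ are both $o(|e|^2)$ at infinity, then $q$ is affine and $\lambda\ge0$.

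**(b)** Suppose that $\ell$ is a polynomial with Hessian $Q\succ0$ and that the agent is fully responsive. Then $h$ is a polynomial. If the response does not split, then $h=\lambda\ell+\text{affine}$ with $\lambda\ge0$. If the response splits and all references are stable, then it is also explained by a quadratic loss whose Hessian is positive definite and not proportional to $Q$.

**(c)** Given $h$, the effort $\mathcal E_h$ is unique on $\mathcal M$ up to an additive constant.

Apart from the sign of $\lambda$, the conclusions about $h$ in (a) and (b) hold for every reciprocal $h$.

*Proof.* We treat in turn i) reciprocal losses, ii) the sign of $\lambda$, iii) split responses, and iv) the effort.

i) Let $h$ be reciprocal, and use the arrays of Lemma 3.

In case (a), Assumption 3 provides an array with $\kappa_0^\varepsilon\ne0$. By part 1 of Lemma 5, $q=h-\lambda\ell$ is a polynomial, and its degree is at most two by the growth bound. It is symmetric for all the arrays. If $S$ is its Hessian, part 2 of Lemma 5 and the limit $\varepsilon\to0$ give
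$$S(m^{r'}-m^r)=0\qquad\text{for all stable }r,r'.$$
Full responsiveness forces $S=0$. So does the condition $q=o(|e|^2)$.

In case (b), suppose that $h$ is not a polynomial. Part 2 of Lemma 5, with $f=h$ and $g=\ell$, then gives $Q=0$ in the same way, which is false. So $h$ is a polynomial. Let $S$ be its Hessian. The nonzero spaces $E_\lambda=\ker(S-\lambda Q)$ form a $Q$-orthogonal decomposition of $\mathbb R^p$. Let $r,r'$ be stable, with $r'-r$ taking values in $E_\lambda$. By (6) and (3),
$$B_{h-\lambda\ell}(\chi\alpha,\kappa_0^\varepsilon)=B_{h-\lambda\ell}(\beta_0,\kappa^\varepsilon_{\chi\alpha})=0 .$$
Thus $(S-\lambda Q)\bar\kappa_0^\varepsilon=0$, and in the limit $m^{r'}-m^r$ takes values in $E_\lambda$. Unless the response splits, there is only one such space, and $S=\lambda Q$.

ii) Suppose that $h=\lambda\ell+\text{affine}$ explains the response with $\lambda<0$. Then (2) holds for both $\ell$ and $-\ell$, with functions $J$ and $J'$. Adding the two inequalities shows that $J+J'$ is constant, so both are equalities. Therefore $B_\ell(\nu''-\nu',\mu^\nu)=J(\nu'')-J(\nu')$ does not depend on $\nu$.

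Take $\nu''=\delta_{a\chi}$ and $\nu'=\delta_0$, and integrate over $a$ against $\alpha\in\mathcal S_0$. This gives $B_\ell(\chi\alpha,\mu^{r'}-\mu^r)=0$ for all $r,r'$. In case (a) this contradicts Assumption 3, by (8). In case (b) it contradicts full responsiveness, by (3).

iii) For a quadratic loss with Hessian $S$, expanding the square shows that (2) is equivalent to the existence of a function $\Psi$ with
$$\Psi(\nu')\ge\Psi(\nu)+\langle\bar\nu'-\bar\nu,Sm^\nu\rangle.\tag{10}$$
Let $\Psi$ satisfy (10) for $S=Q$.

We claim that $m^\nu=m^{\bar\nu}$, which needs proof only in discrete time. By (10), $\langle r-\bar\nu,Q(m^r-m^\nu)\rangle\ge0$ for every reference $r$. Take $r=\bar\nu+\delta v$ and let $\delta\to0^\pm$. Stability of $\bar\nu$ proves the claim.

Let $\Pi_i$ be the projections of the splitting. All references are stable, so changing one component at a time gives $\Pi_im^r=\Pi_im^{\Pi_ir}$. For any $\lambda_i>0$, apply (10) to the pairs $\Pi_i\bar\nu,\Pi_i\bar\nu'$ and sum with weights $\lambda_i$. This shows that $\sum_i\lambda_i\Psi(\Pi_i\bar\nu)$ satisfies (10) with $S=\sum_i\lambda_iQ\Pi_i\succ0$. Unequal $\lambda_i$ give the required loss.

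iv) This is the usual uniqueness argument for potentials [11]. Let $J$ and $\tilde J$ both satisfy (2) for $h$, and put $D=J-\tilde J$. Given tasks $\nu,\nu'$, let $\tau_0=\nu$, $\tau_k=\nu'$, and $\tau_i=(\nu+\frac ik(\nu'-\nu))^{(n)}$ for $0<i<k$. By (2) and Lemma 1,
$$D(\nu')-D(\nu)\le\sum_{i<k}B_h(\tau_{i+1}-\tau_i,\mu^{\tau_i}-\mu^{\tau_{i+1}})\ \xrightarrow[n\to\infty]{}\ \frac1kB_h(\nu'-\nu,\mu^\nu-\mu^{\nu'}).$$
Letting $k\to\infty$, and exchanging $\nu$ and $\nu'$, shows that $D$ is constant. Finally, $\mathcal E_h(\mu^\nu)=J(\nu)-B_h(\nu,\mu^\nu)$, where $J$ is the optimal value. ∎

In practice the responses are not known, and the quantities $\Delta_{ij}^{P,n}$ must be estimated from trajectories. Equip $\mathcal L$ with the norm $\|g\|=\sup_e|g(e)|/(1+|e|)^3$.

**Assumption 4 (Candidate class and moments).** A convex, compact set $\mathcal H\subset\mathcal L$ containing $\ell$ is known. No nonzero difference of two of its members has the form $\lambda\ell+\text{affine}$ with $\lambda\in\mathbb R$. Moreover, $\int|y|^6d\mu^\nu$ is bounded by a polynomial in $[\nu]$, which need not be known.

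The condition on differences is a normalization. It holds, for example, if all members are even and satisfy $g(0)=0$ and $g(e_0)=1$ for a fixed $e_0$. The class may be infinite-dimensional, such as a fixed loss plus uniformly Lipschitz perturbations supported in a ball.

Enumerate the rational probes as $P_1,P_2,\dots$, and fix any sequence $n_M\to\infty$. Each of $M$ independent trials proceeds as follows.

1. Select $P_b$ with probability $2^{-b}$, and draw $z$.
2. Present the task $\nu(z)^{(n_M)}$.
3. Record the occupation measure $\tilde\mu=1_I(t)\,\delta_{y_t}\,dt$ of the observed output.

For $g\in\mathcal L$, let $X(g)$ be the sequence indexed by $(b',i,j)$ with entries
$$1_{\{b'=b\}}\,c_{bij}\big[\sigma(z_j)B_g(\beta_i,\tilde\mu)-\sigma(z_i)B_g(\beta_j,\tilde\mu)\big],\qquad c_{bij}=\varepsilon_be^{-R_{P_b}}2^{-i-j}.$$
Let $\bar X_M(g)$ be its average over the trials. The estimator is any measurable solution
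$$\ell_M^\star\in\arg\min_{g\in\mathcal H}\ \|\bar X_M(g)\|_2^2.\tag{11}$$
Since $\bar X_M$ is linear in $g$, this problem is convex.

**Theorem 2 (Statistical consistency).** Let Assumptions 1–4 hold, together with one of the following conditions:

- $\ell$ is not a polynomial, and either the agent is fully responsive or all members of $\mathcal H$ are $o(|e|^2)$;
- $\ell$ is a polynomial with Hessian $Q\succ0$, the agent is fully responsive, and the response does not split.

Then $\|\ell_M^\star-\ell\|\to0$ in probability. If $\mathcal H$ is finite-dimensional, then
$$\|\ell_M^\star-\ell\|=O_{\mathbb P}(M^{-1/2}+\eta_{n_M}).$$
Here $\eta_n\to0$ is a deterministic sequence that depends on the agent, and $\eta_n=0$ in discrete time.

*Proof.* Put $Y=\int_I(1+|y_t|)^3dt$. Then $|B_g(\beta_i,\tilde\mu)|\le\|g\|R_{P_b}Y$, so $\|X(g)\|_2\le Z\|g\|$ with
$$Z=R_{P_b}Y\sum_{i,j}c_{bij}\big(|\sigma(z_i)|+|\sigma(z_j)|\big).$$
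By Assumption 4, $\mathbb E[Y^2\mid b,z]$ is bounded by a polynomial in $R_{P_b}$. Since $\mathbb E\sigma^2\le C/\varepsilon_b$, it follows that $\mathbb EZ^2\le C$ uniformly in $n$.

Let $\mathcal A_ng=\mathbb EX(g)$ at level $n$. Then
$$\|\mathcal A_ng\|_2\le C\|g\|,\qquad\mathbb E\|\bar X_M(g)-\mathcal A_{n_M}g\|_2^2\le C\|g\|^2/M.\tag{12}$$
The operator norm of $\bar X_M$ is $O_{\mathbb P}(1)$. A finite net of $\mathcal H$ therefore shows that $\bar X_M-\mathcal A_{n_M}\to0$ uniformly on $\mathcal H$, in probability.

The entries of $\mathcal A_ng$ are $2^{-b}c_{bij}\Delta_{ij}^{P_b,n}(g)$, and they are bounded by $C\|g\|2^{-b-i-j}$. By Lemma 2 and dominated convergence, $\eta_n:=\|\mathcal A_n\ell\|_2\to0$, with $\eta_n=0$ in discrete time. Since $\|\bar X_M(\ell^\star_M)\|_2\le\|\bar X_M(\ell)\|_2$, we get $\mathcal A_{n_M}\ell^\star_M\to0$ in probability.

Let $L=\operatorname{span}(\mathcal H-\ell)$. By convexity, every element of $L$ is a multiple of a difference of two members of $\mathcal H$. Theorem 1 and Assumption 4 thus show that no nonzero element of $L$ is reciprocal. Hence, for every compact $\mathcal K\subset L\setminus\{0\}$,
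$$\liminf_{n\to\infty}\ \inf_{g\in\mathcal K}\|\mathcal A_ng\|_2>0.\tag{13}$$
Indeed, otherwise $\mathcal A_{n_k}g_k\to0$ for some $n_k\to\infty$ and $g_k\to g\in\mathcal K$. Then $\mathcal A_{n_k}g\to0$ by (12), and $g$ would be reciprocal. Taking $\mathcal K=\{g\in\mathcal H-\ell:\|g\|\ge\delta\}$ proves consistency.

If $L$ is finite-dimensional, apply (13) to its unit sphere. Together with (12), this gives $c>0$ such that $\|\bar X_M(g)\|_2\ge c\|g\|$ on $L$, with probability tending to one. On that event,
$$c\|\ell^\star_M-\ell\|\le2\|\bar X_M(\ell)\|_2=O_{\mathbb P}(M^{-1/2}+\eta_{n_M}).\qquad∎$$

**Remark 1.** Keeping only $i,j\le\log_2M$ in (11) changes $\bar X_M$ by $O_{\mathbb P}(1/M)$ in operator norm, so Theorem 2 remains valid. For finite-dimensional $\mathcal H$, the estimator is then a finite constrained least-squares problem. The constants depend on the agent, and no uniform sample size is claimed.

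**Remark 2.** For $p\ge2$, a separable loss $\sum_k\ell_k(e_k)$ with a non-polynomial summand is not in $\mathcal L$. The results can instead be applied to one coordinate at a time, when their assumptions hold for that coordinate. The other coordinates of the reference are held fixed, so their losses become part of the effort. This identifies each summand up to its own scale and an affine term.

## 4 Examples and counterexamples

We verify the assumptions for two classes of agents, and then show that three of the restrictions cannot simply be dropped.

### 4.1 Linear-quadratic tracking with random horizon

Consider the model of [1] with one input:
$$x_{t+1}=Ax_t+B(u_t+w_t),\qquad y_t=x_t\in\mathbb R^p .$$
The loss is $\frac12e^TQe$, the effort is $\frac12\mathbb E\sum u_t^2$, and $I=\{T-\mathscr N+1,\dots,T\}$. Assume that $(A,B)$ is controllable, $Q\succ0$, $T\ge p+1$ and $\mathbb P(\mathscr N=T)>0$. The noise is i.i.d., centered, and independent of the initial state and the horizon. Assume also that the noise and the initial state have all exponential moments.

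For each horizon, the optimal state is affine in $\bar\nu$, the initial state and the noise. Hence Assumption 2 and the moment bound in Assumption 4 hold, and every reference is stable.

Let $G_N$ map the inputs to the state sequence that is zero up to time $T-N+1$, and put $\mathbf Q=I_T\otimes Q$. By certainty equivalence,
$$m^{r'}-m^r=\Gamma\mathbf Q(r'-r),\qquad\Gamma=\sum_N\mathbb P(\mathscr N=N)\,G_N(\mathrm{Id}+G_N^T\mathbf QG_N)^{-1}G_N^T .$$
The summands are positive semidefinite and the ranges of the $G_N$ are nested. So the range of $\Gamma$ is $\mathcal B=\operatorname{range}G_T$. By controllability, the values of the trajectories in $\mathcal B$ span $\mathbb R^p$. The agent is therefore fully responsive.

Suppose that the response splits, and let $\Pi$ be one of the projections. Applied at each time, $\Pi$ commutes with $\Gamma\mathbf Q$, so it maps $\mathcal B$ into itself. In the basis of impulse responses this map is triangular. Every diagonal entry is the number $c$ determined by $\Pi B=cB$. An idempotent with only one eigenvalue is zero or the identity. Hence $\Pi$ is zero or the identity on $\mathbb R^p$, a contradiction.

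Thus the response alone shows that the loss is quadratic, among all losses in $\mathcal L$, and determines $Q$ up to scale. The observer does not need to know $A$, $B$, the noise covariance or the effort cost, or even that the plant is linear.

### 4.2 Nonlinear diffusions with hidden state

Let $I=[0,T]$. Let the policies be the path laws $\pi$ of finite relative entropy with respect to a passive law $\pi_0$, and let the effort be $\mathrm{KL}(\pi\,|\,\pi_0)$. This is the standard path-space form (cf. [22]) of the problem
$$dx=F(x)\,dt+G(x)(u\,dt+dW),\qquad y=H(x),$$
with a fixed initial state and effort $\frac12\mathbb E\int|u|^2dt$. Suppose that under $\pi_0$ the output is uniformly bounded, has continuous paths, and is not deterministic. Let $\ell\in\mathcal L$ be non-polynomial.

The optimal law $\pi^r$ has density proportional to $e^{-L_r}$, where $L_r=\int\ell(y_t-r_t)\,dt$. These densities are uniformly bounded over references of bounded size. They converge uniformly when such references converge in $d$. So Assumption 2 holds, and every reference is stable.

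Suppose that $\mu^r$ does not depend on $r$. Then
$$\mathrm{KL}(\pi^r|\pi^{r'})+\mathrm{KL}(\pi^{r'}|\pi^r)=B_\ell(\delta_{r'}-\delta_r,\mu^r-\mu^{r'})=0,$$
so $L_r-L_{r'}$ is almost surely constant. There are therefore two distinct output paths on which $L_{a\chi}-L_0$ takes the same value, for all windows and all rational $a$. By continuity this holds for all $a$. The difference of their occupation measures is nonzero, which contradicts (8).

Hence Assumption 3 holds. By Theorem 1(a), if $\ell=o(|e|^2)$, then it is identifiable up to scale and an affine term among the losses in $\mathcal L$ of subquadratic growth. The maps $F,G,H$ and the state dimension can all be unknown.

### 4.3 Counterexamples

**The tail condition is needed.** Take one time step and $p=1$, and let the agent reproduce the target distribution: $\mu^\nu=\nu$. For any $s>0$, put $k_s(e)=\exp(-e^2/s^2)$. The loss $-k_s$ explains this response with effort $\frac12\iint k_s(y-y')\,\mu(dy)\mu(dy')$. Indeed, up to a constant the objective is
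$$\tfrac12\iint k_s(y-y')\,(\mu-\nu)(dy)\,(\mu-\nu)(dy')\ge0 .$$
These are the kernel scores of [21]. The agent is fully responsive, and among Assumptions 1–3 only the second fails. Yet the width $s$ is not identifiable.

**A fixed bounded range of targets is not enough.** Restrict the tasks and the outputs in the preceding example to a bounded interval. The outputs are now bounded, but all widths still explain the response.

**In discrete time, ordinary references are not enough.** Take one time step and the response $y=r/2$. Every convex $h$ explains it with effort $h(-y)$, since $h(y-r)+h(-y)\ge2h(-r/2)$.

## 5 Conclusion and future work

Under the stated conditions on the loss, the outputs and the available tasks, varying the reference can take the place of a plant model.

1. For a fully responsive agent, every non-polynomial loss in $\mathcal L$ is determined up to scale and an affine term. If in addition all references are stable, a positive definite quadratic loss is determined exactly when the response does not split.
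2. Once the loss is fixed, the efforts of all observed behaviors are determined up to one constant, although no control input is measured.
3. Under Assumption 4, a convex program estimates an identifiable loss consistently. For finite-dimensional classes in discrete time, its error is of order $M^{-1/2}$.

The experiment is designed to work for all such agents, and it uses rare distant targets and, in continuous time, rapid switching. Section 4.3 shows that some richness of this kind is unavoidable. It remains open to find economical experiments for particular classes of plants, and to determine the nonparametric rate of convergence.
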